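# Efficient Boundary Adaptation in Multivariate Density Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines when a density on $\mathbb R^d$ can be estimated as well without knowing its support as with that knowledge. We classify supports by a bound $M_j$ on the number of dyadic cubes of side $2^{-j}$ in which the boundary is hidden, meaning that no comparably large empty region lies nearby. First, we construct a local polynomial estimator that does not use the location of the boundary. We show that its distance from the known-support estimator has the smallest possible order, which we compute. Second, we prove that the known-support efficiency bound can be attained, with uniformly valid Gaussian inference, if and only if $\sum_j2^{jd}/M_j^2=\infty$. The critical boundary dimension is therefore $d/2$, and adaptation is possible at the critical value. Finally, we give two applications. One unknown monotone frontier costs nothing in any dimension, while two cost nothing exactly when $d\le2$. The minimax rate for the area of a planar set whose boundary has one-dimensional covering numbers is $(n\log n)^{-1/2}$.

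## 1 Introduction

Density estimates are often needed near the edge of a support whose location is unknown. For scalar data, Cattaneo, Jansson and Ma (2020, 2024) solved this problem by local regression on the empirical distribution function. Their estimators adapt to the boundary automatically and admit Studentized Gaussian approximations. The second paper also derives an efficiency bound, approaches it using redundant regressors, and notes that an estimator which knows the support attains it exactly. That paper closes by asking for a multivariate theory.

We show that such a theory exists up to a sharp geometric threshold, and that no estimator extends it further. The obstacle is that a support can have thin gaps. A gap may be too thin to leave an empty region in the data and still remove enough mass to move a density estimate by a standard error. Let $M_j$ bound the number of cubes of side $2^{-j}$ that contain boundary of this hidden kind, let $N$ be the effective sample size, and set
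$$V=\sum_{j:\,2^{jd}\le\sqrt N}\frac{2^{jd}}{M_j^2}.$$

We present two main results. The first is that the best feasible approximation to the known-support estimator has an error of exact order $V^{-1/2}$ standard errors. The estimator achieving this order is explicit.

The second is a dichotomy for inference. If $V$ diverges, our estimator is asymptotically normal and efficient, at boundary and interior points and for every polynomial order. If $V$ stays bounded, the known-support rate of convergence remains attainable. However, every Studentized statistic with a uniformly valid Gaussian approximation must then use a standard error infinitely larger than the known-support one.

For $M_j=2^{jD}$ the threshold is $D\le d/2$. An ordinary boundary has $D=d-1$, so the plane is exactly critical. Planar supports bounded by finitely many curves of finite length are on the positive side, even with slits and thin gaps. In three dimensions, a union of two Lipschitz graph domains is already on the negative side.

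Bertin, Klutchnikoff and Ouimet (2025) and Bertin and Klutchnikoff (2026) obtain minimax rates for local polynomial density estimation on very general known domains. The former paper also bounds an integrated risk when the domain is unknown and convex. Berry and Sauer (2017) correct kernel estimators near an unknown smooth boundary, and Cattaneo, Chandak, Jansson and Ma (2024) treat conditional densities. In volume estimation, Gayraud (1997), Baldin and Reiß (2016), and Arias-Castro, Pateiro-López and Rodríguez-Casal (2019) exploit convexity or smoothness of the boundary. We borrow from this literature the idea of estimating an inner approximation of the support on one subsample and using it on another. In our setting, no sample hull is guaranteed to lie inside the support.

The closest precedent for the threshold is Lev, Peled and Peres (2015). They show that measures on the circle of Hausdorff dimension below $1/2$ can be recovered from white noise, and that detection fails above $1/2$. They leave their critical case open. Our lower bounds use the second moment method with exponential intersection tails, as do that paper and Arias-Castro, Candès, Helgason and Zeitouni (2008); see also Benjamini, Pemantle and Peres (1998).

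The main technical contribution is the matching upper bound. It rests on a likelihood ratio averaged over fractal percolation (Mandelbrot, 1974), which we show to be effective against every admissible gap. The sum $V$ plays the role of the resistance of a tree, as in Lyons (1992). One step adapts the replica coupling argument of Guerra and Toninelli (2002).

Section 2 describes the model and the known-support benchmark. Section 3 gives the estimator and the main results, Section 4 gives the applications, and Section 5 concludes. All proofs are in the appendix.

## 2 Setup

Let $x_1,\dots,x_n$ be a random sample in $\mathbb R^d$. Fix an evaluation point $\mathsf x$ and a bandwidth $h\in(0,1]$, and write
$$W=[-1/2,1/2)^d,\qquad u_i=(x_i-\mathsf x)/h,\qquad N=nh^d\ge1 .$$
On the window $\mathsf x+hW$, the distribution has density $f\,\mathbb 1_{\mathcal X}$, where $f$ is smooth and the Borel set $\mathcal X$ is unknown. Outside the window it is unrestricted. Put $g(u)=f(\mathsf x+hu)$ and $S=W\cap(\mathcal X-\mathsf x)/h$, so that
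$$P(A):=\mathbb P[u_i\in A]=h^d\int_{A\cap S}g,\qquad A\subseteq W.$$
We use $|\cdot|$ for both Lebesgue measure and the Euclidean norm.

Let $R(u)$ collect the monomials of degree at most $p$, with the constant first, and let $e_0$ be the first unit vector. We approximate $g$ by $R'\theta$, so $e_0'\theta$ approximates $f(\mathsf x)$ and the other coordinates approximate its rescaled derivatives. With $\Gamma(A)=\int_ARR'$, the local polynomial estimator for a known support is
$$\tilde\theta=\Gamma(S)^{-1}\frac1N\sum_{i=1}^nR(u_i)\mathbb 1(u_i\in W).$$
We call it the *oracle*. When $h\to0$, its asymptotic variance is $\Omega/N$, where
$$\Omega=\Gamma(S)^{-1}\Big(\int_SRR'g\Big)\Gamma(S)^{-1}.$$

For continuous $f$ we have $\Omega=f(\mathsf x)\Gamma(S)^{-1}+o(1)$. This is the limiting inverse Fisher information for $t$ in the known-support submodel $g+R't/\sqrt N$. When $d=1$ it is, up to normalization, the efficiency bound of Cattaneo, Jansson and Ma (2024). Like them, we study efficiency for a given bandwidth and polynomial order.

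## 3 Pointwise Distribution Theory

We first state the assumptions and construct the estimator. We then compare it with the oracle and discuss efficiency.

### 3.1 Assumptions

Fix constants $C_0\ge2$ and $a\in(0,1/2]$. Unless stated otherwise, $C$ and the constants implicit in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $(d,p,a,C_0)$.

**Assumption 1.** (i) $1/C_0\le g\le C_0$ on $W$, and $|S|\ge1/C_0$.

(ii) $\sup_W|g-R'\theta|\le\varrho$, where $\sqrt N\varrho\le C_0$.

Part (i) makes $N$ the effective sample size. Part (ii) allows both undersmoothing and bandwidths that balance bias and variance.

All cubes below are parallel to the axes. Let $\mathcal D_j$ be the partition of $W$ into half-open cubes of side $2^{-j}$, and let $3Q$ be the cube concentric with $Q$ and three times as wide. Call $Q\in\mathcal D_j$ a *boundary cube* if it meets both $S$ and $W\setminus S$. A boundary cube is *exposed* if $3Q$ contains a cube of side $2^{-j}/C_0$ disjoint from $S$. Otherwise it is *hidden*.

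Fix a sequence $M=(M_j)$ with
$$M_0=1,\qquad 2^{d/2}\le M_j/M_{j-1}\le2^{d-a}.$$

**Assumption 2.** For every $j\ge0$, $\mathcal D_j$ contains (i) at most $C_02^{(d-a)j}$ boundary cubes, and (ii) at most $C_0M_j$ hidden cubes.

Part (i) asks only that the boundary have dimension less than $d$. Part (ii) is the substantive restriction. Convex sets have no hidden cubes, and neither does a Lipschitz domain when $h$ is small and $C_0$ is large.

In the plane, a curve of length $t$ meets at most $4(t2^j+1)$ squares of $\mathcal D_j$. Thus $M_j=2^j$ covers every $S$ whose boundary consists of a bounded number of curves of bounded length. In any dimension, slower growth than $2^{jd/2}$ is covered by taking $M_j=2^{jd/2}$.

We write $\mathcal P_n(M)$ for the model defined by Assumptions 1 and 2, and set
$$z_j=\frac{M_j^2}{2^{jd}},\qquad \pi_j=\frac{M_j}{2^dM_{j-1}},\qquad J=\Big\lfloor\frac{\log_2N}{2d}\Big\rfloor,\qquad V=\sum_{j=0}^J\frac1{z_j}.$$
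Note that $\pi_j\le2^{-a}$ and $z_j/z_{j-1}=2^d\pi_j^2\ge1$.

### 3.2 The Estimator

Suppose the local polynomial is fitted on a set $A$ in place of $S$. Omitting part of the support only adds variance, so $|S\setminus A|\to0$ suffices. Including points outside the support creates bias, so we need $|A\setminus S|=o(N^{-1/2})$. Discarding visibly empty regions does not achieve this at the critical dimension. For example, $\sqrt N$ holes of volume $1/N$ each look like ordinary spaces between observations. Evidence must therefore be pooled across locations and scales.

Split the sample into three folds of size $m=n/3$. For simplicity we take $n$ divisible by three; dropping two observations changes $\tilde\theta$ by $O(1/n)$ in mean. Let $\bar N=N/3$, and let $Y_r(A)$ count the $u_i\in A$ in fold $r$. Put
$$\ell=\lceil\sqrt V\rceil,\qquad k=2\ell,\qquad\delta=2^{\ell d}/\sqrt N .$$

*Step 1 (pilot).* Run a least absolute deviations regression on the occupied cubes:
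$$\check\theta\in\operatorname*{argmin}_\vartheta\sum_{Q\in\mathcal D_\ell:\,Y_1(Q)>0}\Big|\frac{Y_1(Q)}{\bar N}-\int_QR'\vartheta\Big|.$$
Set $\check g=R'\check\theta-\delta$ and $\bar g=1+\sup_W|\check g|$.

*Step 2 (screening).* Let
$$\lambda=\frac{2^{Jd}}{2^{d+1}z_JV},\qquad\beta=\sqrt{\frac{\lambda}{8\bar N\bar g}} .$$
For $Q\in\mathcal D_J$, put $L(Q)=(1-\beta)^{Y_2(Q)}\exp(\beta\bar N\int_Q\check g)$. Pass to coarser cubes by the recursion
$$L(Q)=\prod_{U\in\mathcal D_j,\ U\subset Q}\big(1-\pi_j+\pi_jL(U)\big),\qquad Q\in\mathcal D_{j-1}.$$
Let $\hat A$ be the union of the cubes $Q\in\mathcal D_k$ that satisfy both of the following conditions.

- (a) $3Q\subseteq W$, and $Y_2(U)>0$ for every $U\in\mathcal D_{J+\ell}$ inside $3Q$.
- (b) $L(Q)<V$.

If $k\ge J$, take $\hat A$ empty.

*Step 3 (fit).* Compute
$$\Gamma(\hat A)^{-1}\frac1{\bar N}\sum_{i\in\text{fold }3}R(u_i)\mathbb 1(u_i\in\hat A),$$
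interpreted as zero if $\hat A$ is empty. The estimator $\hat\theta$ is the average of this quantity over the three cyclic orderings of the folds.

Condition (a) removes exposed boundary. Condition (b) tests for observations missing along a thin set of unknown shape. The procedure uses $h$, $p$ and $M$, but none of the constants in the assumptions. In the plane with $M_j=2^j$, we simply have $\pi_j=1/2$ and $V=J+1$.

### 3.3 Oracle Approximation

The first theorem shows that screening delivers the required asymmetric accuracy.

**Theorem 1 (Inner Approximation of the Support).** *Uniformly over $\mathcal P_n(M)$,*
$$\mathbb E|S\setminus\hat A|\lesssim V^{-1},\qquad\mathbb E\min\{1,\sqrt N\,|\hat A\setminus S|\}\lesssim V^{-1/2}.$$

This leads to the exact order of the cost of not knowing the support.

**Theorem 2 (Cost of an Unknown Support).**

*(i) The estimator $\hat\theta$ satisfies*
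$$\sup_{\mathcal P_n(M)}\mathbb E\min\{1,\sqrt N|\hat\theta-\tilde\theta|\}\lesssim V^{-1/2}.$$

*(ii) For $N$ larger than a constant, every estimator $\hat f$ satisfies*
$$\sup_{\mathcal P_n(M)}\mathbb E\min\{1,\sqrt N|\hat f-e_0'\tilde\theta|\}\gtrsim V^{-1/2}.$$
*This holds even if the supremum is restricted to uniform distributions.*

At the critical dimension, $M_j=2^{jd/2}$, the cost is of order $(\log N)^{-1/2}$ standard errors. Part (ii) shows that this slow decay is a feature of the problem, and that additional smoothness of the density does not remove it.

### 3.4 Efficiency

Call an estimator $\hat f$ with standard error $\hat\sigma>0$ *valid* over a sequence of models if, uniformly over those models,
$$\sup_{t\in\mathbb R}\Big|\mathbb P\Big[\frac{\hat f-f(\mathsf x)}{\hat\sigma}\le t\Big]-\Phi(t)\Big|\to0,$$
where $\Phi$ is the standard normal distribution function. Let $\hat\Omega$ be $\Omega$ with $(S,g)$ replaced by $(\hat A,R'\hat\theta)$. Let $\mathbb P_0$ denote sampling from the uniform distribution on $\mathsf x+W$.

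**Theorem 3 (Efficient Boundary Adaptation).** *Suppose $h\to0$, $N\to\infty$ and $\sqrt N\varrho\to0$.*

*(i) If $\sum_j2^{jd}/M_j^2=\infty$, then, uniformly over $\mathcal P_n(M)$,*
$$\hat\Omega-\Omega\to_{\mathbb P}0,\qquad\sqrt N\,\hat\Omega^{-1/2}(\hat\theta-\theta)\rightsquigarrow\mathcal N(0,I).$$
*In particular, $e_0'\hat\theta$ is valid with standard error $(e_0'\hat\Omega e_0/N)^{1/2}$.*

*(ii) If $\sum_j2^{jd}/M_j^2<\infty$, then every pair $(\hat f,\hat\sigma)$ that is valid over $\mathcal P_n(M)$ satisfies $\sqrt N\hat\sigma\to\infty$ in $\mathbb P_0$-probability.*

The criterion is finer than dimension. For $M_j\asymp2^{jd/2}(1+j)^\gamma$ with $\gamma\ge0$, efficient adaptation is possible exactly when $\gamma\le1/2$.

In part (ii), the loss occurs at an interior point of a cube with a constant density. It is caused by the mere possibility of hidden boundary. The result concerns Gaussian inference rather than rates of convergence. By Lemma 4 below, the pilot with a large fixed $\ell$ is uniformly $\sqrt N$-consistent for every $M$, so conservative intervals of length $O(N^{-1/2})$ remain available.

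## 4 Applications

### 4.1 Monotone Frontiers

Call $A\subseteq\mathbb R^d$ a *lower set* if $y\in A$ and $x\le y$ coordinatewise imply $x\in A$. Define *upper sets* symmetrically. Such sets describe selection by a monotone rule, and their frontiers are Lipschitz graphs in the diagonal direction.

Let $\mathcal F_{1,n}$ be the model in which Assumption 1 holds and $S$ is the part of $W$ in a lower set. Let $\mathcal F_{2,n}$ be the same model with the union of a lower set and an upper set. In the second model, observations are missing between two unknown monotone frontiers.

**Theorem 4 (One and Two Frontiers).** *Impose the rate conditions of Theorem 3, and compute $\hat\theta$ with $M_j=2^{jd/2}$.*

*(i) The conclusion of Theorem 3(i) holds over $\mathcal F_{1,n}$ for every $d$, and over $\mathcal F_{2,n}$ for $d\le2$.*

*(ii) For $d\ge3$, the conclusion of Theorem 3(ii) holds over $\mathcal F_{2,n}$.*

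### 4.2 Volume of a Set

Theorems 1 and 2 do not require $h\to0$. Take $h=1$, $\mathsf x=0$ and $p=0$, and let the data be uniform on $S\subseteq W$. The oracle is then the constant $1/|S|$. The map $t\mapsto1/t$ is bi-Lipschitz on $[1,C_0]$, and the distributions used to prove Theorem 2(ii) are of this form. We obtain the following result.

**Corollary 1 (Volume Estimation).** *For large $n$, over sets with $|S|\ge1/C_0$ that satisfy Assumption 2,*
$$\inf_{\hat v}\sup_S\mathbb E\min\big\{1,\sqrt n\,\big|\hat v-|S|\big|\big\}\asymp V^{-1/2}.$$
*In particular, the minimax rate over planar sets with $|S|\ge1/C_0$ and at most $C_02^j$ boundary squares at each level $j$ is $(n\log n)^{-1/2}$.*

The last statement uses the fact that the sets in our lower bound have at most $M_j$ boundary cubes of either kind.

## 5 Conclusion

We characterized when a multivariate density can be estimated efficiently, with Gaussian inference, without knowledge of its support. We also found the exact order of the distance to the known-support estimator.

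Some questions remain. The logarithmic lower bound is proved for classes defined by covering numbers, and it may not be sharp for smaller classes such as boundaries of bounded length. Our results are uniform over distributions but pointwise in $\mathsf x$, and we have not studied confidence bands. Finally, the constants in the screening step were chosen to simplify the proofs and would need calibration for use in moderate samples.

## Appendix: Proofs

### A.1 Preliminary Lemmas

We write $\Pi$ and $\mathbb E_\Pi$ for probability and expectation over auxiliary random sets, which are independent of the data. Subscripts $1$ and $2$ on such sets denote independent copies.

A *random tree* starts from one cube at level $j_0$. For $j_0<j\le j_1$, every retained cube of level $j-1$ is divided into $q$ congruent children and retains a random subset of them. These choices are independent across cubes and levels, and each child is retained with marginal probability $\pi_j$. Siblings may be dependent. In Lemma 1, $\pi_j$ and $z_j$ are generic sequences.

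**Lemma 1 (Intersections).** *Suppose $z_{j_0}\ge1$ and $z_j/z_{j-1}=q\pi_j^2$. Let $Z_j$ count the level-$j$ cubes common to two independent trees. If $s>0$ and $sq\sum_{j_0<j\le j_1}1/z_j\le1/2$, then $\mathbb E_\Pi\exp(sZ_{j_1}/z_{j_1})\le e^{2s}$.*

*Proof.* Let $s_j=(1/s-q\sum_{j<i\le j_1}1/z_i)^{-1}\in[s,2s]$. For $j>j_0$, put $x=s_j/z_j$, so that $qx\le1$. A common cube of level $j-1$ has a number $\xi\in[0,q]$ of common children, with mean $z_j/z_{j-1}$. Since $e^y\le1+y+y^2$ on $[0,1]$,
$$\log\mathbb E_\Pi e^{x\xi}\le x(1+qx)\frac{z_j}{z_{j-1}}\le\frac{s_{j-1}}{z_{j-1}},$$
where we used $s_{j-1}=s_j/(1-qx)$. Hence $\exp(s_jZ_j/z_j)$ is a supermartingale. Its initial value is at most $e^{2s}$. ∎

The next lemma is a version of the Guerra–Toninelli argument for random samples.

**Lemma 2 (Lower Tail of a Mixture).** *Let $u_1,\dots,u_m$ be i.i.d. with law $P$. Let $B$ be a random set with finitely many values, and let $0<\beta\le1/2$. Define*
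$$w_B(u)=\frac{1-\beta\mathbb 1(u\in B)}{1-\beta P(B)},\qquad\mathcal L_i=\mathbb E_\Pi\prod_{t\le i}w_B(u_t),\qquad\Psi=\log\mathbb E_\Pi e^{8m\beta^2P(B_1\cap B_2)}.$$
*Then $\mathbb E(-\log\mathcal L_m)_+\le4\Psi+1$.*

*Proof.* Put $\gamma=4\beta^2P(B_1\cap B_2)$. Direct calculation gives $\int w_{B_1}w_{B_2}\,\mathrm dP\le1+\gamma$. Let $\langle\cdot\rangle_i$ denote expectation over independent sets drawn from $\Pi$ reweighted by $\prod_{t\le i}w_B(u_t)/\mathcal L_i$. Let $F_i=-\mathbb E\log\mathcal L_i$.

The ratio $\mathcal L_{i+1}/\mathcal L_i=\langle w_B(u_{i+1})\rangle_i$ is at least $1/2$. Given $u_1,\dots,u_i$, it has mean one and variance at most $\langle\gamma\rangle_i$. Since $-\log y\le1-y+(y-1)^2$ for $y\ge1/2$,
$$F_{i+1}-F_i\le\mathbb E\langle\gamma\rangle_i .$$
By Jensen's inequality,
$$m\langle\gamma\rangle_i\le\log\langle e^{m\gamma}\rangle_i=\log\mathbb E_\Pi\Big[e^{m\gamma}\prod_{t\le i}w_{B_1}(u_t)w_{B_2}(u_t)\Big]-2\log\mathcal L_i .$$
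Taking expectations and applying Jensen's inequality again,
$$m\,\mathbb E\langle\gamma\rangle_i\le\log\mathbb E_\Pi[e^{m\gamma}(1+\gamma)^i]+2F_i\le\Psi+2F_i .$$
Thus $\Psi+2F_{i+1}\le(1+2/m)(\Psi+2F_i)$. As $F_0=0$, we get $F_m\le(e^2-1)\Psi/2\le4\Psi$. Finally, $\mathbb E(\log\mathcal L_m)_+\le\mathbb E\mathcal L_m=1$. ∎

Return to the sequences of Section 3.1. For $Q\in\mathcal D_j$ with $j\le J$, consider the dyadic tree started at $Q$ in which all children are retained independently. Let $B_Q$ be the union of its level-$J$ cubes.

**Lemma 3 (Mass of a Thin Measure).** *Let $\mu$ be a finite measure on $W$ that charges at most $C_0M_j$ cubes of $\mathcal D_j$ for each $k\le j\le J$. Suppose $\mathbb E_\Pi e^{\mu(B_Q)}\le V$ for every $Q\in\mathcal D_k$. If $V$ is larger than a constant, then $\mu(W)\lesssim M_J/(z_JV)$.*

*Proof.* Assume $\mu\ne0$. Let $s(Q)=\log\mathbb E_\Pi e^{\mu(B_Q)}$ and $\varphi_j(s)=\log(1-\pi_j+\pi_je^s)$. Then $s(Q)=\mu(Q)$ on $\mathcal D_J$. For $Q\in\mathcal D_{j-1}$, $s(Q)$ is the sum of $\varphi_j(s(U))$ over the children $U$ of $Q$.

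The function $\varphi_j$ is convex, with $\varphi_j(0)=0$, $\varphi_j'(0)=\pi_j$, and $\varphi_j''\ge\pi_j(1-\pi_j)/e$ on $[0,1]$. Hence, with $\kappa=(1-2^{-a})/6$,
$$\varphi_j(s)\ge\pi_js\,(1+\kappa\min\{s,1\}),\qquad s\ge0 .$$
Put $\sigma_j=\sum_{Q\in\mathcal D_j}s(Q)/(C_0M_j)$. At most $C_0M_j$ terms of this sum are nonzero. Jensen's inequality, with the remaining weight placed at zero, gives
$$\sigma_{j-1}\ge\frac{M_j}{M_{j-1}}\varphi_j(\sigma_j)\ge\frac{z_j}{z_{j-1}}\sigma_j\big(1+\kappa\min\{\sigma_j,1\}\big),\qquad k<j\le J.\tag{1}$$

By hypothesis, $\sigma_k\le\log V$. Let $k_1=k+\lceil\log\log V/\log(1+\kappa)\rceil$. If $\sigma_j>1$ for some $j\ge k_1$, then iterating (1) with $z_j\ge z_{j-1}$ gives $\sigma_k>\log V$, a contradiction. So $\sigma_j\le1$ for $j\ge k_1$, and (1) yields
$$\frac1{z_j\sigma_j}-\frac1{z_{j-1}\sigma_{j-1}}\ge\frac{\kappa}{z_j(1+\kappa\sigma_j)}\ge\frac\kappa{2z_j},\qquad k_1<j\le J.$$
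Summing over $j$, we find $1/(z_J\sigma_J)\ge\kappa(V-k_1-1)/2\ge\kappa V/4$ for large $V$. The claim follows from $\mu(W)=C_0M_J\sigma_J$. ∎

We also use the following fact. For $A\subseteq W$ with $|A|\ge1/(2C_0)$,
$$\int_A|R'\vartheta|\gtrsim|\vartheta|,\qquad\text{and hence}\qquad|\Gamma(A)^{-1}|\lesssim1.\tag{2}$$
Otherwise compactness would give a unit vector $\vartheta$ and such sets $A_i$ with $\int_{A_i}|R'\vartheta|\to0$. This is impossible, because a nonzero polynomial vanishes only on a null set.

**Lemma 4 (Pilot).** *If Step 1 is run at any level $\ell$ larger than a constant, then for $t>0$,*
$$\mathbb P[\sqrt N|\check\theta-\theta|>t]\lesssim2^{\ell d/2}/t+2^{\ell d}\exp(-\bar N2^{-\ell d}/C_0).$$

*Proof.* Call $Q\in\mathcal D_\ell$ full if $Q\subseteq S$. Boundary cubes have total volume at most $C_02^{-a\ell}$, so full cubes have total volume at least $1/(2C_0)$. The second term of the bound covers the event that some full cube is unoccupied. Almost surely, every occupied cube is either full or a boundary cube.

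Let $\epsilon_Q=Y_1(Q)/\bar N-\int_QR'\theta$ and $b_Q=\int_QR'(\check\theta-\theta)$. When all full cubes are occupied, optimality of $\check\theta$ and the triangle inequality give
$$\sum_{\rm full}|b_Q|-\sum_{\rm boundary}|b_Q|\le2\sum_{\rm full}|\epsilon_Q| .$$
By (2) and Lipschitz continuity of $R$, the left side is at least $(c-C2^{-\ell}-C2^{-a\ell})|\check\theta-\theta|$ for a constant $c>0$. The right side has mean $\lesssim2^{\ell d/2}N^{-1/2}+\varrho$. Apply Markov's inequality. ∎

### A.2 Proof of Theorem 1

Both losses are at most one, so we may assume that $V$ exceeds a large constant. Since $V\le J+1$ and $2^{Jd}\le\sqrt N$, we then have
$$k<J,\qquad 3C_0\le2^{\ell}\le2^{\ell d}\le N^{1/4},\qquad2\delta\le1/C_0,\qquad\beta\le1/2 .$$
By Lemma 4, $\sup_W|R'\check\theta-g|\le\delta$ except with probability $\lesssim1/V$. We condition on a first fold for which this holds. Then
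$$g-2\delta\le\check g\le g,\qquad\max\{1,\sup\nolimits_Wg\}\le\bar g\le1+C_0 .$$
For $Q\in\mathcal D_k$ and $B=B_Q$, the recursion in Step 2 gives
$$L(Q)=\mathbb E_\Pi\Big[(1-\beta)^{Y_2(B)}\exp\Big(\beta\bar N\int_B\check g\Big)\Big].\tag{3}$$
Lemma 1 with $s=1/(2^{d+1}V)$ gives
$$\mathbb E_\Pi e^{\lambda|B_1\cap B_2|}\le e.\tag{4}$$

**Part 1: the discarded support.** Consider the cubes $Q\in\mathcal D_k$ whose ancestor in $\mathcal D_\ell$ is a boundary cube or does not contain $3Q$. Their total volume is at most $C_02^{-a\ell}+2d\,2^{-\ell}\lesssim1/V$.

Every other $Q$ that meets $S$ has $3Q\subseteq S$. For such a cube, (a) fails with probability at most $N^{3/4}\exp(-N^{1/4}/(3C_0))\lesssim1/V$. Moreover, by (3),
$$\mathbb EL(Q)=\mathbb E_\Pi\Big[(1-\beta P(B))^m\exp\Big(\beta\bar N\int_B\check g\Big)\Big]\le1,$$
so (b) fails with probability at most $1/V$. This proves the first bound.

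**Part 2: reduction to a power bound.** Let $\mathcal Q$ consist of the $Q\in\mathcal D_k$ such that $3Q\subseteq W$ and every cube of $\mathcal D_{J+\ell}$ in $3Q$ meets $S$. Almost surely, only these cubes can satisfy (a). Put $H=\bigcup_{Q\in\mathcal Q}(Q\setminus S)$.

Let $U\in\mathcal D_j$ meet $H$, where $k\le j\le J$. Then $U$ lies in some $Q\in\mathcal Q$, so it also meets $S$ and is a boundary cube. It cannot be exposed, because $3U\subseteq3Q$ and any cube of side $2^{-j}/C_0$ in $3Q$ contains a cube of $\mathcal D_{J+\ell}$. Thus $H$ meets at most $C_0M_j$ cubes of $\mathcal D_j$.

Define the measure $\nu(A)=\beta\bar N\int_{A\cap H}g$. For $Q\in\mathcal Q$, let $T_Q$ be the smallest $T\ge1$ with $\mathbb E_\Pi e^{\nu(B_Q)/T}\le V$. Apply Lemma 3 to the measure that equals $\nu/T_Q$ on each $Q\in\mathcal Q$. Since $M_J^2=z_J2^{Jd}$ and $(\beta\bar N)^2\asymp N2^{Jd}/(z_JV)$, we get
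$$\sum_{Q\in\mathcal Q}\frac{|Q\setminus S|}{T_Q}\lesssim\frac{M_J}{\beta\bar Nz_JV}\asymp\frac1{\sqrt{NV}} .$$
The second bound therefore follows once we show
$$\mathbb P[L(Q)<V]\lesssim1/T_Q,\qquad Q\in\mathcal Q.\tag{5}$$

**Part 3: proof of (5).** Write $T=T_Q$ and $B=B_Q$. We may assume $T>1$, so that $\mathbb E_\Pi e^{\nu(B)/T}=V$. There is some $r\ge\frac12\log V\ge\frac12$ for which the event $G=\{\nu(B)\ge Tr\}$ has $\Pi(G)\ge e^{-2r}$. Otherwise, integrating the tail would give $V\le V^{1/2}+V^{-1/2}$, which is false for $V\ge3$.

Suppose $B_1,B_2$ are drawn from $\Pi$ conditioned on any event of probability at least $e^{-2r}/2$. Then (4) gives
$$\log\mathbb E\,e^{\lambda|B_1\cap B_2|}\le1+\log4+4r\le9r.\tag{6}$$
By the Cauchy–Schwarz and Jensen inequalities,
$$\mathbb E_\Pi\big[|B|\,\big|\,G\big]^2\le|Q|\int_Q\Pi[u\in B\mid G]^2\,\mathrm du\le9r|Q|/\lambda .$$
By Markov's inequality, $G^*=G\cap\{|B|\le6\sqrt{r|Q|/\lambda}\}$ has probability at least $e^{-2r}/2$. On $G^*$ we have $\beta\sqrt{\bar N\bar g}\,|B|\le3\sqrt{r|Q|}$. Since $\delta\sqrt{N|Q|}=1$ and $h\le1$, it follows that on $G^*$,
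$$\begin{aligned}m\log(1-\beta P(B))+\beta\bar N\int_B\check g&\ge\nu(B)-m\beta^2P(B)^2-2\delta\beta\bar N|B|\\&\ge Tr-9\bar gr-6\sqrt r\ \ge\ (T-C)r .\end{aligned}$$

Let $\mathcal L_m$ be the mixture in Lemma 2 for the second fold and the law $\Pi(\cdot\mid G^*)$. Restricting (3) to $G^*$ and enlarging $C$,
$$\log L(Q)\ge(T-C)r+\log\mathcal L_m .$$
As $\log V\le2r$, the event $L(Q)<V$ implies $-\log\mathcal L_m>(T-C-2)r$.

Finally, $8m\beta^2P(B_1\cap B_2)\le\lambda|B_1\cap B_2|$. So (6) and Lemma 2 give $\mathbb E(-\log\mathcal L_m)_+\le38r$. Markov's inequality proves (5) for $T\ge2(C+2)$, and (5) is trivial for smaller $T$. ∎

### A.3 Proof of Theorem 2

**Part (i).** The oracle is the average of the three oracles computed on single folds. It therefore suffices to treat one ordering of the folds. Condition on the first two folds and write $A=\hat A$. By Theorem 1, $|S\setminus A|\le1/(2C_0)$ except with probability $\lesssim1/V$. On this event, (2) applies to $A$.

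For a fixed set $U\subseteq S$, let
$$\xi(U)=\frac1{\bar N}\sum_{i\in\text{fold }3}R(u_i)\mathbb 1(u_i\in U)-\Gamma(U)\theta .$$
A mean and variance calculation gives $\mathbb E|\xi(U)|\lesssim\sqrt{|U|/N}$. The difference between the fit in Step 3 and the oracle for the third fold is
$$\big(\Gamma(A)^{-1}-\Gamma(S)^{-1}\big)\xi(S)-\Gamma(A)^{-1}\big(\xi(S\setminus A)+\Gamma(A\setminus S)\theta\big).$$
Since $|\theta|\lesssim1$, its norm times $\sqrt N$ has conditional mean $\lesssim|S\setminus A|^{1/2}+\sqrt N|A\setminus S|$. Truncate at one and apply Theorem 1.

**Part (ii).** Let $M_j^*=2^{\lfloor\log_2M_j\rfloor}$. The ratios $M_j^*/M_{j-1}^*$ are integers between $1$ and $2^d$. Start a dyadic tree at $W$ in which each retained cube of level $j-1$ keeps a uniformly chosen set of $M_j^*/M_{j-1}^*$ children.

Fix a small $\eta\in(0,1/2)$. Stop at the first level $j_1$ at which $v=M_{j_1}^*2^{-j_1d}$ is at most $\eta/\sqrt{NV}$. Let $H$ be the union of the retained cubes at that level. Then
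$$|H|=v,\qquad\Pi[u\in H]=v\ \text{ for all }u\in W,\qquad2^{-d}\eta\le\sqrt{NV}\,v\le\eta .$$
The set $W\setminus H$ has at most $M_j$ boundary cubes at every level. Let $\mathbb P_H$ denote sampling from the uniform distribution on $\mathsf x+(W\setminus hH)$. Both $\mathbb P_H$ and $\mathbb P_0$ belong to the model.

Put $z_j^*=(M_j^*)^22^{-jd}\ge z_j/4$. Since $M_j^*2^{-jd}\le2^{-aj}$, we have $j_1\le1+a^{-1}\log_2N$ for large $N$. As $1/z_j$ is nonincreasing, $\sum_{j\le j_1}1/z_j^*\lesssim V$, with a constant that does not depend on $\eta$. Also $|H_1\cap H_2|=v^2Z_{j_1}/z_{j_1}^*$. Lemma 1 gives a constant $c>0$ such that
$$\mathbb E_\Pi\exp\big(s|H_1\cap H_2|/v^2\big)\le e^{2s},\qquad0<s\le c/V.\tag{7}$$

For the mixture $\bar{\mathbb P}=\mathbb E_\Pi\mathbb P_H$ and small $\eta$,
$$1+\chi^2(\bar{\mathbb P},\mathbb P_0)=\mathbb E_\Pi\Big[\Big(\frac{1-2h^dv+h^d|H_1\cap H_2|}{(1-h^dv)^2}\Big)^n\Big]\le\mathbb E_\Pi e^{4N|H_1\cap H_2|}\le e^{8\eta^2}.$$
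Hence the total variation distance between $\bar{\mathbb P}$ and $\mathbb P_0$ is $\lesssim\eta$.

Let $\tilde\theta_H$ and $\tilde\theta_0$ be the oracle formulas with $S=W\setminus H$ and $S=W$. They satisfy the identity
$$\tilde\theta_H-\tilde\theta_0=\Gamma(W)^{-1}\Gamma(H)\tilde\theta_H .$$
Under $\mathbb P_H$ we have $\tilde\theta_H\to_{\mathbb P}e_0$ as $N\to\infty$, uniformly in $H$. Therefore
$$e_0'(\tilde\theta_H-\tilde\theta_0)=v\big(b(H)+o_{\mathbb P}(1)\big),\qquad b(H)=e_0'\Gamma(W)^{-1}\Gamma(H)e_0/v .$$
The variable $b(H)$ is bounded by a constant. It has mean one, because $\mathbb E_\Pi\Gamma(H)=v\Gamma(W)$. So $\Pi[b(H)\ge1/2]\ge\epsilon$ for a constant $\epsilon>0$ that does not depend on $\eta$. Choose $\eta$ so that the total variation distance above is at most $\epsilon/4$.

Let $\Delta=\hat f-e_0'\tilde\theta_0$. If $\mathbb P_0[\Delta>v/4]\ge\epsilon/4$, the claim holds at $\mathbb P_0$. Otherwise $\bar{\mathbb P}[\Delta>v/4]\le\epsilon/2$. Then, with joint probability at least $\epsilon/2-o(1)$, both $\Delta\le v/4$ and $e_0'(\tilde\theta_H-\tilde\theta_0)\ge3v/8$ hold. On that event $|\hat f-e_0'\tilde\theta_H|\ge v/8$, so the claim holds at some $\mathbb P_H$. ∎

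### A.4 Proof of Theorem 3

**Part (i).** The vector $\sqrt N(\tilde\theta-\mathbb E\tilde\theta)$ is a sum of independent terms bounded by $C/\sqrt N$. Its variance is $\Omega+O(h^d)$, and the eigenvalues of $\Omega$ are bounded away from zero and infinity. Also $\mathbb E\tilde\theta-\theta=O(\varrho)$. Lindeberg's theorem gives $\sqrt N\Omega^{-1/2}(\tilde\theta-\theta)\rightsquigarrow\mathcal N(0,I)$ along every sequence in the model.

Since $V\to\infty$, Theorem 2(i) lets us replace $\tilde\theta$ by $\hat\theta$. Theorem 1 and (2) give $\hat\Omega-\Omega\to_{\mathbb P}0$. Finally, $|e_0'\theta-f(\mathsf x)|\le\varrho$.

**Part (ii).** Now $V$ is bounded. Section A.3 provides, for each small $\eta$ and all large $n$, a random set $H$ such that $|H|\le1/2$, the support $S=W\setminus H$ is allowed by the model, and
$$\Pi[u\in H]=v\ \text{ for all }u\in W,\qquad c\eta\le\sqrt Nv\le\eta,\qquad\mathbb E_\Pi e^{c|H_1\cap H_2|/v^2}\le e.\tag{8}$$
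Here and below, constants may depend on $M$ but not on $\eta$ or $n$. We use only these properties of $H$.

Redefine $\mathbb P_H$ as follows. The density is $1/(1-v)$ on $\mathsf x+h(W\setminus H)$ and zero on $\mathsf x+hH$. The remaining mass is uniform on $\mathsf x+(W\setminus hW)$. This distribution is in the model, with $f(\mathsf x)=1/(1-v)$. We will show that its mixture $\bar{\mathbb P}$ is within $O(\eta^2)$ of $\mathbb P_0$, although the parameter has moved by order $\eta/\sqrt N$.

Given the observations in the window, the law of the rest of the sample is the same under all these distributions. The total variation distance between $\mathrm{Binomial}(n,t)$ and $\mathrm{Poisson}(nt)$ is at most $t$ (Barbour and Hall, 1984). Up to an error $O(h^d)$, we may therefore compare Poisson processes on $W$ with intensities $N$ and $N\mathbb 1_{W\setminus H}/(1-v)$.

For these processes, the mixture satisfies $1+\chi^2=\mathbb E_\Pi e^{s\zeta}$, where $s=Nv^2/(1-v)^2\le4\eta^2$ and
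$$\zeta=\frac1{v^2}\int_W(\mathbb 1_{H_1}-v)(\mathbb 1_{H_2}-v)=\frac{|H_1\cap H_2|}{v^2}-\frac{|H_1|}v-\frac{|H_2|}v+1 .$$
The variable $\zeta$ has mean zero. The ratios $|H_1|/v$ and $|H_2|/v$ are conditional expectations of the first term. So (8), with the Jensen and Hölder inequalities, gives $\mathbb E_\Pi e^{c|\zeta|/3}\le C$. A second-order expansion yields $\chi^2\le Cs^2$ for small $\eta$. Hence
$$\mathrm{TV}(\bar{\mathbb P},\mathbb P_0)\le C\eta^2+o(1).$$

Put $Z=(\hat f-1)/\hat\sigma$, $\tau=\sqrt N\hat\sigma$ and $b=\sqrt Nv/(1-v)\ge c\eta$. By validity, $Z$ is asymptotically standard normal under $\mathbb P_0$, and so is $Z-b/\tau$ under $\bar{\mathbb P}$. It follows that
$$\mathbb E_0\big[\Phi(Z)-\Phi(Z-b/\tau)\big]\le C\eta^2+o(1).$$
The integrand is nonnegative. On $\{|Z|\le K,\ \tau\le K\}$ it is at least $c_K\eta$, for some $c_K>0$ that does not depend on $\eta$. Thus
$$\limsup_n\mathbb P_0[\tau\le K]\le2\Phi(-K)+C\eta/c_K .$$
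Let $\eta\to0$. The left side is nondecreasing in $K$ and the remaining bound vanishes as $K\to\infty$. The left side is therefore zero for every $K$. ∎

### A.5 Proof of Theorem 4

**Part (i).** Suppose $Q\in\mathcal D_j$ contains a point outside a lower set. Then every cube $Q+i2^{-j}(1,\dots,1)$ with $i\ge1$ is disjoint from that set. Consequently each diagonal of $\mathcal D_j$ contains at most one boundary cube, and every boundary cube is exposed. There are at most $d2^{j(d-1)}$ diagonals. After enlarging $C_0$, Assumption 2 holds over $\mathcal F_{1,n}$.

A boundary cube for the union of a lower set and an upper set is a boundary cube for one of them. There are at most $2d\,2^{j(d-1)}$ such cubes, and $d-1\le d/2$ when $d\le2$. Theorem 3(i) applies in both cases.

**Part (ii).** It suffices to construct sets $H$ that satisfy (8) and are allowed by $\mathcal F_{2,n}$. Let $b=2d^2$. Starting from $W$, divide each retained cube into $q=b^d$ half-open children, indexed by $\{0,\dots,b-1\}^d$. For each such cube, draw an integer uniformly from $\{0,\dots,d(b-1)\}$, and retain the children whose indices sum to it.

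Each child is retained with probability $\pi=1/(d(b-1)+1)$. Because $d\ge3$,
$$q\pi^2\ge b^{d-2}/d^2\ge2 .$$
Stop at the first level $j_1$ with $v=\pi^{j_1}\le\eta/\sqrt N$, and let $H$ be the union of the retained cubes. At most $b^{d-1}$ children of any cube are retained, so $|H|\le1/b$. Lemma 1 with $z_j=(q\pi^2)^j$ and $s=1/(2q)$ gives (8).

Two distinct index vectors with the same sum differ in opposite directions in two coordinates. Points in different final cubes of $H$ descend from such a pair of siblings, so they are not comparable in the coordinatewise order. Hence, if $x\le y\le w$ with $x,w\in H$, then $x$ and $w$ lie in the same cube, and $y\in H$.

Let $H^+=\{y:y\ge x\text{ for some }x\in H\}$. Then $\mathbb R^d\setminus H^+$ is a lower set, and by the preceding property $H^+\setminus H$ is an upper set. Their union is the complement of $H$. The proof of Theorem 3(ii) now applies. ∎
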